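# Whose Variance Does Adversarial Imitation Learning Pay For? A Computational–Statistical Gap in Second-Order Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order guarantee of Li, Zhou and Zhang (2025) for adversarial imitation learning involves two variances. Demonstrations scale with the return variance $\sigma_E^2$ of the expert, while interactions scale with the largest return variance $\sigma^2$ among the learner's policies. We show that the second variance is statistically unnecessary but computationally unavoidable. Without a time limit, $\tilde O(D(\sigma_E^2/\epsilon^2+1/\epsilon))$ interactions suffice, where $D$ is the eluder dimension times the log-size of the model class. A polynomial-time algorithm needs only an additional $O((\sigma^2/\epsilon^2+1/\epsilon)\log|\mathcal R|)$ interactions, so $\sigma^2$ no longer multiplies $D$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the term $\sigma^2\log|\mathcal R|/\epsilon^2$ is optimal up to a constant for polynomial-time learners. This holds even when the expert's returns are constant and both function classes are small explicit lists. For deterministic stationary experts, the exponent of $\epsilon^{-2}$ remains optimal.

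## 1 Introduction

Adversarial imitation learning (AIL) seeks a policy that is nearly as good as an expert under every reward in a class $\mathcal R$ (Abbeel and Ng, 2004; Syed and Schapire, 2007; Ho and Ermon, 2016). The learner has $N$ demonstrations and $K$ reward-free episodes of its own. For a model class $\mathcal P$ of eluder dimension $d_E$, Li et al. (2025) show that their algorithm MB-AIL reaches accuracy $\epsilon$ with

$$
N=\tilde O\Big(\frac{\sigma_E^2\log|\mathcal R|}{\epsilon^2}\Big),\qquad
K=\tilde O\Big(\frac{\sigma^2 d_E\log|\mathcal P|+\sigma^2\log|\mathcal R|+1}{\epsilon^2}\Big),
$$

up to terms of order $1/\epsilon$.

The two variances can be far apart. A skilled expert cancels disturbances, so its returns may be almost constant in an environment where most policies are erratic. Such an expert gives a fast rate for $N$, but not for $K$. The lower bound of Li et al. does not explain this, because $\sigma_E\asymp\sigma$ in their hard instance. This leads to our question:

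> *When the expert is steady and the environment is noisy, must the imitator pay for the noise?*

The answer depends on the imitator's running time. Our contributions are the following.

- **Statistically, only the expert's variance matters.** An algorithm that is exponential in $|\mathcal R|$ replaces $\sigma$ by $\min\{\sigma_E,\sigma\}$ and removes $\log|\mathcal R|$ from $K$ (Theorem 5.2).
- **In polynomial time, $\sigma^2$ need only multiply $\log|\mathcal R|$.** Our algorithm MV-AIL achieves this without knowing either variance (Theorem 5.1). MB-AIL provably does not (Remark 5.3).
- **The remaining term cannot be removed in polynomial time** (Theorem 5.5). The lower bound rests on a worst-case assumption, counts demonstrations and interactions together, and allows randomized output policies with memory.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The symbol $O$ hides universal constants, and $\tilde O$ also hides logarithmic factors.

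## 2 Related Works

**Variance-dependent guarantees.** Wang et al. (2024) prove horizon-free second-order bounds for a single reward. Their online bound involves the variances of the executed policies. Their offline bound involves only the comparator's variance, under a coverage assumption. Foster et al. (2024) obtain variance-dependent bounds for behavioral cloning with a realizable policy class. Zhou et al. (2026) obtain $1/\epsilon$ rates for a regularized AIL objective, which differs from the gap studied here. Our baseline is Li et al. (2025), the best second-order result we know for that gap.

**Computational lower bounds.** Trade-offs between time and samples go back to Decatur et al. (2000), and Blanc et al. (2025) derive them from NP-hardness in PAC learning. Rohatgi et al. (2025) prove trade-offs for misspecified imitation, whereas our instances are realizable. Robust planning with many objectives is known to be hard (Chen et al., 2013; Hahn et al., 2017; Kitamura et al., 2026). Those results concern a planner without data. Our learner can sample the true system and watch a perfect solution, and we determine how much data it needs to bypass the computation.

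**Table 1.** Leading terms, with $D=d_E\log|\mathcal P|$ and $\sigma_{\min}=\min\{\sigma_E,\sigma\}$. All three upper bounds use $N\approx\sigma_E^2\log\lvert\mathcal R\rvert/\epsilon^2$.

| Result | Time | Episodes |
|---|---|---|
| MB-AIL (Li et al., 2025) | polynomial | $K\approx(\sigma^2D+\sigma^2\log\lvert\mathcal R\rvert+1)/\epsilon^2$ |
| **Theorem 5.1** | polynomial | $K\approx(\sigma_{\min}^2D+\sigma^2\log\lvert\mathcal R\rvert)/\epsilon^2$ |
| **Theorem 5.2** | exponential in $\lvert\mathcal R\rvert$ | $K\approx\sigma_{\min}^2D/\epsilon^2$ |
| **Theorem 5.5** (lower bound, $\sigma_E=0$) | polynomial | $N+K=\Omega(\sigma^2\log\lvert\mathcal R\rvert/\epsilon^2)$ |

## 3 Preliminaries

**Episodic MDPs.** The state and action sets $\mathcal S,\mathcal A$ are finite, the horizon is $H$, and the initial state is fixed. The unknown kernel $P^\star$ is time-homogeneous. The learner knows a finite class $\mathcal P$ of kernels and a finite class $\mathcal R$ of rewards $r:\mathcal S\times\mathcal A\to[0,1]$. The return of a trajectory is $G_r=\sum_{h=1}^Hr(s_h,a_h)$.

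Policies may use the history and private randomness. Each policy is therefore a mixture of deterministic policies. We write $\mathbb P_P^\pi,\mathbb E_P^\pi,\operatorname{Var}_P^\pi$ for the trajectory law and its moments, and omit $P$ when $P=P^\star$.

**Assumption 3.1.** We have $P^\star\in\mathcal P$. Also, $G_r\le1$ for every $r\in\mathcal R$ and every trajectory that is possible under some $P\in\mathcal P$.

**Adversarial imitation learning.** The demonstrations are independent trajectories of an arbitrary policy $\pi^E$. With $V_r^\pi=\mathbb E^\pi G_r$, define

$$
\operatorname{Gap}(\pi)=\max_{r\in\mathcal R}(V_r^{\pi^E}-V_r^\pi),\qquad
\sigma_E^2=\max_{r\in\mathcal R}\operatorname{Var}^{\pi^E}(G_r),\qquad
\sigma^2=\max_{r\in\mathcal R,\ \pi\text{ deterministic}}\operatorname{Var}^\pi(G_r).
$$

**Definition 3.2** ($\ell_1$ eluder dimension; Russo and Van Roy, 2013; Liu et al., 2022). For $x=(s,a)$, let $g_P(x)=\mathbb H^2(P(\cdot|x),P^\star(\cdot|x))$. Put $\rho_0=\epsilon^2/(10^5H)$. Then $d_E$ is the greatest length of a sequence $(x_i,P_i)$ with $P_i\in\mathcal P$ such that, for some $\rho\ge\rho_0$,

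$$
\sum_{j<i}g_{P_i}(x_j)\le\rho<g_{P_i}(x_i)\quad\text{for all }i.
$$

We take $d_E\ge1$ by convention. The $P_i$ must be distinct, so $d_E\le|\mathcal P|$.

**Definition 3.3** (Efficient learner). A learner receives $\mathcal P$ and $\mathcal R$ as explicit tables. It is *efficient* if it runs in time polynomial in their size, $H$ and $1/\epsilon$, and outputs a circuit that maps a random seed and a history to an action.

In this model, MB-AIL's optimistic planning step takes polynomial time by enumeration. In our upper bounds we suppress the routine rounding of square roots, logarithms and exponentials.

## 4 Mean–Variance Adversarial Imitation Learning

Given a model $\hat P$ and $\lambda\in(0,1]$, define the score of a deterministic policy by

$$
J_r(\pi)=\mathbb E_{\hat P}^\pi G_r-\lambda\operatorname{Var}_{\hat P}^\pi(G_r).
$$

For a mixture $\mu$, put $J_r(\mu)=\mathbb E_{\pi\sim\mu}J_r(\pi)$. As in variance penalization (Maurer and Pontil, 2009), the score serves as a lower confidence bound on the true value. Let $\hat v_r$ be the average of $G_r$ over the demonstrations, for $r\in\operatorname{conv}\mathcal R$.

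**Algorithm 1 (MV-AIL).** Set $\eta=\epsilon/20$, $T=\lceil\eta^{-2}\log(6|\mathcal R|/\delta)\rceil$, $\lambda=1$ and $\hat P=\mathrm{Explore}(\eta)$. For $t=1,\dots,T$:

1. Set $w_t(r)\propto\exp(\eta\sum_{t'<t}\hat u_{t'}(r))$ on $\mathcal R$, and $r_t=\sum_rw_t(r)r$.
2. Find a deterministic $\pi_t$ that maximizes $J_{r_t}$ to within $\eta$.
3. If $J_{r_t}(\pi_t)<\hat v_{r_t}-9\eta$, halve $\lambda$, set $\hat P=\mathrm{Explore}(\lambda\eta)$, and return to line 2.
4. Set $\hat V_{t,r}=\mathbb E_{\hat P}^{\pi_t}G_r$ and $q_t=\eta+\max_{r\in\mathcal R}\operatorname{Var}_{\hat P}^{\pi_t}(G_r)$.
5. Draw $C_t\sim\mathrm{Bernoulli}(q_t)$. If $C_t=1$, run $\pi_t$ in the environment to obtain $\tau_t$. Set
$$
\hat u_t(r)=\hat v_r-\hat V_{t,r}-\frac{C_t}{q_t}\big(G_r(\tau_t)-\hat V_{t,r}\big).
$$

Output the uniform mixture of $\pi_1,\dots,\pi_T$.

**Procedure A. Reward learning.** Line 1 is the multiplicative-weights scheme of Syed and Schapire (2007). The score certifies $\pi_t$ only for the reward $r_t$. Its returns under the other rewards may be noisy and poorly predicted by $\hat P$. Line 5 corrects these predictions with a real episode, at a rate set by the predicted variance. This sampling idea comes from label-efficient prediction (Cesa-Bianchi et al., 2005) and active inference (Zrnic and Candès, 2024).

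**Procedure B. Model learning.** The routine $\mathrm{Explore}(\Delta)$ is a Hellinger version of reward-free optimistic maximum likelihood (Liu et al., 2023). Across calls it keeps its own data and a set $\mathcal V$, initially $\mathcal P$. It repeats three steps.

1. Maximize $\mathbb H^2(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)$ over policies $\pi$ and $P,P'\in\mathcal V$.
2. If the maximum is at most $\Delta$, return any member of $\mathcal V$.
3. Otherwise, run the maximizing policy once. Delete every model whose log-likelihood is more than $2\ell$ below the best in $\mathcal V$, where $\ell=\log(6|\mathcal P|/\delta)$.

**The exhaustive variant.** This variant has the same initialization and omits Procedure A. It finds a mixture $\mu$ that maximizes $\min_{r\in\mathcal R}(J_r(\mu)-\hat v_r)$ to within $\eta$. If the value is at least $-9\eta$, it outputs $\mu$. Otherwise it halves $\lambda$, sets $\hat P=\mathrm{Explore}(\lambda\eta)$, and tries again.

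## 5 Theoretical Analysis

### 5.1 Upper Bounds for MV-AIL

Let $\epsilon,\delta\in(0,1/2)$. Suppose that Assumption 3.1 holds and that

$$
N\ge C\Big(\frac{\sigma_E^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac{|\mathcal R|}\delta
$$

for a sufficiently large universal constant $C$. Define

$$
K_{\mathcal P}=\Big(\frac{\sigma_{\min}^2}{\epsilon^2}+\frac1\epsilon\Big)d_E\log\frac{|\mathcal P|}\delta\log\frac H\epsilon,
\qquad
K_{\mathcal R}=\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac{|\mathcal R|}\delta .
$$

**Theorem 5.1.** With probability at least $1-\delta$, MV-AIL runs in polynomial time, uses $O(K_{\mathcal P}+K_{\mathcal R})$ interactions, and returns a policy with gap at most $\epsilon$.

**Theorem 5.2.** With probability at least $1-\delta$, the exhaustive variant uses $O(K_{\mathcal P})$ interactions and returns a policy with gap at most $\epsilon$. On this event, its running time is polynomial in the table size, $\log(1/\delta)$ and $(H/\epsilon)^{|\mathcal R|}$.

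Since $d_E\le|\mathcal P|$, a time-out makes both time bounds hold surely. The proofs are in Appendix A.

**Remark 5.3** (Optimism pays for $\sigma^2D$). The improvement requires a change of algorithm. Consider one decision and one reward, with $\epsilon\le1/8$. The expert's action returns $1/2$ surely. Each of $d$ other actions has a Bernoulli return of mean $1/2-2\epsilon$. The class consists of $P^\star$ and $P_1,\dots,P_d$, where $P_i$ raises the mean of action $i$ to $1/2+2\epsilon$.

Let $\ell_0=\log(|\mathcal P|/\delta)$ and $m=\lfloor\ell_0/(86\epsilon^2)\rfloor$. One pull of action $i$ has $\mathbb E[P^\star/P_i]\le1+86\epsilon^2$. By the maximal inequalities of Ville and Doob, the following hold with probability at least $1-2\delta$:

- No model ever leads $P^\star$ by more than $\ell_0$ in log-likelihood.
- No $P_i$ trails $P^\star$ by more than $2\ell_0$ during the first $m$ pulls of action $i$.

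MB-AIL's confidence radius is at least $4\ell_0$. So for $K\le dm$ some $P_i$ always survives, and every iterate has gap $2\epsilon$. Thus MB-AIL needs $\Omega(d\ell_0/\epsilon^2)$ interactions, while Theorem 5.1 gives $O(\log(1/\delta)/\epsilon^2)+\tilde O(d\ell_0/\epsilon)$.

**Remark 5.4** (Scope). Li et al. define $\sigma^2$ over the outputs of their planner. Our proof likewise uses only the variances of $\pi_1,\dots,\pi_T$, although these are different policies. They also treat infinite classes and cumulative regret, which we do not.

### 5.2 Lower Bounds for Efficient Imitation Learning

Theorem 5.2 is efficient for any fixed number of rewards. We now show that this cannot extend to general $\mathcal R$.

**Hard instance.** Each episode presents a satisfiable formula. The agent first commits to an assignment $\mathbf x$. Each chosen literal triggers coin tosses that disturb rewards attached to that literal. Later the agent declares an assignment $\mathbf y$, which must satisfy a random group of clauses. It can cancel the disturbances only for literals in $\mathbf y$.

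The expert uses one satisfying assignment for both $\mathbf x$ and $\mathbf y$, and cancels everything. An agent without a nearly satisfying assignment leaves a constant fraction of the coins uncancelled. To match the expert's mean returns, it must then learn their biases. There are enough formulas that the demonstrations reveal solutions to only a small fraction of them.

**Theorem 5.5.** Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There are universal constants $c,\kappa>0$ with the following property. Fix $\alpha\in(0,1)$, an efficient learner, and either of these cases:

- **(a)** the expert is deterministic with memory, and $B=\lfloor c\log|\mathcal R|/\epsilon^2\rfloor$;
- **(b)** the expert is deterministic and stationary, and $B=\lfloor\epsilon^{-2+\alpha}\rfloor$.

For arbitrarily small $\epsilon$, there is an instance satisfying Assumption 3.1 with

$$
\sigma_E=0,\qquad|\mathcal A|=2,\qquad H,\ |\mathcal P|,\ |\mathcal R|\le\epsilon^{-\alpha},\qquad|\mathcal R|\ge\epsilon^{-\alpha/4},
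$$

on which the learner achieves both $\operatorname{Gap}\le\epsilon$ and $N+K\le B$ with probability less than $1-\kappa$.

The proof is in Appendix B.

**Remark 5.6** (Tightness). On these instances, Theorem 5.1 gives

$$
N+K=O(\log|\mathcal R|/\epsilon^2)+\tilde O(\epsilon^{-1-\alpha}),
$$

which matches (a) up to a constant. Scaling all rewards scales $\sigma$ and $\epsilon$ equally, so the bound $\Omega(\sigma^2\log|\mathcal R|/\epsilon^2)$ holds at every fixed noise level. By contrast, Theorem 5.2 uses $\tilde O(\epsilon^{-1-\alpha})$ episodes on every instance with these parameters.

**Remark 5.7** (What real rollouts buy). MB-AIL trains its reward on real trajectories even though it has a model. Theorem 5.2 shows that these trajectories are statistically redundant. Theorem 5.5 shows that no efficient algorithm avoids their cost in the worst case.

## 6 Conclusion

The difference between the two variances in second-order imitation learning is computational. Model learning need only pay for the expert's variance, while polynomial time costs an additional $\Theta(\sigma^2\log|\mathcal R|/\epsilon^2)$ episodes in the worst case. For stationary experts we have determined the exponent of $\epsilon$ only. We make no claim that the factor $d_E\log|\mathcal P|$ is optimal.

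## A Proof of the Upper Bounds

### A.1 Technical Lemmas

We use a standard change of measure (compare Wang et al., 2024). If $\mathbb H^2(p,q)\le\Delta$ and $|f|\le1$ on the supports of $p$ and $q$, then

$$
|\mathbb E_qf-\mathbb E_pf|\le2\sqrt{\Delta\,\mathbb E_pf^2}+\Delta,
\qquad
\sqrt{\mathbb E_qf^2}\le\sqrt{\mathbb E_pf^2}+\sqrt\Delta.\tag{1}
$$

The first inequality follows from $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and Cauchy–Schwarz. The second is the triangle inequality.

Call $\hat P$ *accurate* if $\mathbb H^2(\mathbb P_{\hat P}^\pi,\mathbb P^\pi)\le\lambda\eta$ for all $\pi$.

**Lemma A.1** (Certificate). If $\hat P$ is accurate, then for every deterministic $\pi$ and $r\in\operatorname{conv}\mathcal R$,

$$
V_r^\pi-3\lambda\operatorname{Var}^\pi(G_r)-4\eta\le J_r(\pi)\le V_r^\pi+2\eta.
$$

Moreover, with $\hat V=\mathbb E_{\hat P}^\pi G_r$,

$$
\operatorname{Var}_{\hat P}^\pi(G_r)\le2\operatorname{Var}^\pi(G_r)+2\eta,
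\qquad
\mathbb E^\pi(G_r-\hat V)^2\le2\operatorname{Var}_{\hat P}^\pi(G_r)+2\eta.\tag{2}
$$

*Proof.* With $\Delta=\lambda\eta\le\eta$, (1) gives $|\mathbb E_qf-\mathbb E_pf|\le\lambda\mathbb E_pf^2+2\eta$ and $\mathbb E_qf^2\le2\mathbb E_pf^2+2\eta$.

Take $p=\mathbb P_{\hat P}^\pi$, $q=\mathbb P^\pi$ and $f=G_r-\hat V$. This gives the upper bound on $J_r$ and the second part of (2).

Now exchange $p$ and $q$ and take $f=G_r-V_r^\pi$. This gives the first part of (2), and also $\hat V\ge V_r^\pi-\lambda\operatorname{Var}^\pi(G_r)-2\eta$. Together these yield the lower bound on $J_r$. ∎

The next lemma uses the state augmentation of Mannor and Tsitsiklis (2011).

**Lemma A.2** (Planning). Given $r_1,\dots,r_m\in\operatorname{conv}\mathcal R$ and targets $v_i$, one can maximize $\min_i(J_{r_i}(\mu)-v_i)$ to within $\eta$ in time polynomial in the table size and $(H/\eta)^m$. The method also returns a lower bound on the attained value that is within $\eta$ of the optimum. For $m=1$ the solution is deterministic, and the mean and variance of any of its returns under $\hat P$ are computable in polynomial time.

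*Proof.* We have $J_r(\pi)=\max_{c\in[0,1]}\mathbb E_{\hat P}^\pi[G_r-\lambda(G_r-c)^2]$. The integrand is $3$-Lipschitz in $G_r$ and $2$-Lipschitz in $c$. Put $\theta=\eta/11$. Round the rewards down to multiples of $\theta/H$, and restrict each $c$ to multiples of $\theta$.

Form an MDP whose first action chooses $(c_1,\dots,c_m)$. Its state also stores this choice, the time, and the $m$ accumulated rounded rewards. The rounded objective is a minimum of $m$ expected terminal payoffs, so it is a linear program in occupancy measures.

Let $z$ be the value of this program. It is at least the original optimum minus $5\theta$. The original objective of its solution is at least $z-3\theta$, which is the required lower bound. For $m=1$, backward induction gives a deterministic solution. A backward recursion on the same MDP computes the first two moments of any return. ∎

The exhaustive variant applies its acceptance test to this lower bound.

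The next lemma is a truncated form of Hellinger subadditivity (Jayram, 2009).

**Lemma A.3.** For every $\pi$ and $P$, let $X=\min\{1,\sum_hg_P(s_h,a_h)\}$. Then $\mathbb H^2(\mathbb P_P^\pi,\mathbb P^\pi)\le15\,\mathbb E^\pi X$.

*Proof.* Write $\Gamma$ for the left side, $\bar X=\mathbb E^\pi X$, and $g_h=g_P(s_h,a_h)$. Let

$$
Z_h=\prod_{j\le h}\sqrt{\frac{P(s_{j+1}|s_j,a_j)}{P^\star(s_{j+1}|s_j,a_j)}} .
$$

Given the history through $a_h$, the mean of $Z_{h-1}-Z_h$ is $Z_{h-1}g_h/2$. Hence $\Gamma/2=1-\mathbb E^\pi Z_H=\mathbb E^\pi\sum_hZ_{h-1}g_h/2$.

Let $h^*$ be the first $h$ with $g_1+\dots+g_h\ge1$, or $\infty$ if there is none. By telescoping, the terms with $h\ge h^*$ contribute at most $\mathbb E^\pi[Z_{h^*-1}\mathbf 1\{h^*\le H\}]$. Put

$$
k_h=\tfrac12g_h\mathbf 1\{h<h^*\}+\mathbf 1\{h=h^*\},\qquad\text{so that}\qquad\sum_hk_h\le\tfrac32X.
$$

The weight $k_h$ is determined by the history through $a_h$, whose likelihood ratio is $Z_{h-1}^2$. Cauchy–Schwarz and (1) with $f=\sqrt X$ therefore give

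$$
\frac\Gamma2\le\mathbb E^\pi\sum_hZ_{h-1}k_h
\le\Big(\mathbb E^\pi\sum_hk_h\Big)^{1/2}\Big(\mathbb E_P^\pi\sum_hk_h\Big)^{1/2}
\le\frac32\sqrt{\bar X}\big(\sqrt{\bar X}+\sqrt\Gamma\big).
$$

Since $3\sqrt{\bar X\Gamma}\le\Gamma/2+9\bar X/2$, we obtain $\Gamma\le15\bar X$. ∎

**Lemma A.4** (Exploration). Each iteration of Explore takes polynomial time. With probability at least $1-\delta/3$, both of the following hold.

1. $P^\star$ is never deleted, so every returned model is accurate.
2. For every $\Delta\ge\eta^2$, as long as all requested tolerances are at least $\Delta$, Explore uses $O(d_E\ell\log(H/\epsilon)/\Delta)$ episodes in total.

*Proof.* For a pair $P,P'$, the largest squared distance is $2-2A_1(s_1)$, where $A_{H+1}=1$ and

$$
A_h(s)=\min_a\sum_{s'}\sqrt{P(s'|s,a)P'(s'|s,a)}\,A_{h+1}(s').
$$

This proves the time bound.

*Likelihood.* Let $\mathcal L(P)$ be the log-likelihood of the exploration data, and let $S(P)$ be the sum of $g_P$ over those data. The process $\exp\{(\mathcal L(P)-\mathcal L(P^\star)+S(P))/2\}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/6$,

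$$
\mathcal L(P)-\mathcal L(P^\star)+S(P)\le2\ell\quad\text{for all }P\text{ and at all times}.
$$

Thus $P^\star$ survives, and every surviving $P$ has $S(P)\le4\ell$.

*Each episode is informative.* In episode $k$, let $P_k$ be the member of the maximizing pair whose trajectory law is farther from the true one. By the triangle inequality, that squared distance exceeds $\Delta/4$. Let $X_k$ be the variable of Lemma A.3 for $P_k$. Its conditional mean satisfies $\bar X_k\ge\Delta/60$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\bar X_k/2-X_k)$ is a supermartingale. So with probability at least $1-\delta/6$, after any number $K$ of these episodes,

$$
\sum_{k\le K}X_k\ge K\Delta/120-\ell.\tag{3}
$$

*The total is bounded.* From episode $k$, keep the steps up to and including the first at which the running sum of $g_{P_k}$ reaches $1$. Keep all steps if it never does. List the kept state–action pairs in order as $x_i$, and let $f_i$ be the function $g_{P_k}$ of the corresponding episode. Then $\sum_{j<i}f_i(x_j)\le\beta:=4\ell+1$.

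We apply the counting argument of Russo and Van Roy (2013). Fix $\rho\ge\rho_0$ and open $\lfloor\beta/\rho\rfloor+1$ buckets. Place each $x_i$ with $f_i(x_i)>\rho$ in a bucket on which $f_i$ currently sums to at most $\rho$. Such a bucket exists because the total is at most $\beta$. By Definition 3.2, each bucket holds at most $d_E$ points. Integrating the count over $\rho\in[0,2]$ gives

$$
\sum_{k\le K}X_k\le\sum_if_i(x_i)\le KH\rho_0+d_E\big(\beta\log(2/\rho_0)+2\big).
$$

Finally $H\rho_0\le\Delta/240$, and comparison with (3) proves the claim. ∎

### A.2 Proof of Theorems 5.1 and 5.2

By Bernstein's inequality and linearity, with probability at least $1-\delta/6$ we have $|\hat v_r-V_r^{\pi^E}|\le\eta$ for all $r\in\operatorname{conv}\mathcal R$. Consider this event together with that of Lemma A.4.

**Cost of model learning.** Write $\pi^E$ as a mixture $\mu^E$ of deterministic policies. The law of total variance and convexity in $r$ give

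$$
\mathbb E_{\pi\sim\mu^E}\operatorname{Var}^\pi(G_r)\le\sigma_{\min}^2\quad\text{for all }r\in\operatorname{conv}\mathcal R.
$$

If $\lambda\sigma_{\min}^2\le\eta$, Lemma A.1 yields $J_r(\mu^E)\ge\hat v_r-8\eta$ for all such $r$. The acceptance test of either algorithm then passes.

So $\lambda$ is halved only when $\lambda\sigma_{\min}^2>\eta$, and every requested tolerance is at least $\eta^2/(\eta+2\sigma_{\min}^2)\ge\eta^2$. By Lemma A.4, exploration uses $O(K_{\mathcal P})$ episodes.

**The exhaustive variant.** By Lemma A.1, its output satisfies $V_r^\mu\ge J_r(\mu)-2\eta\ge V_r^{\pi^E}-12\eta$ for all $r\in\mathcal R$. With Lemma A.2, this proves Theorem 5.2.

**Error of MV-AIL.** Let $\mathbb E_t$ condition on everything before $C_t$ is drawn. Whether $\hat P$ is accurate is determined at that time. We stop all processes below just before the first round in which it is not. On the event of Lemma A.4, they are never stopped.

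Put $u_t(r)=\hat v_r-V_r^{\pi_t}=\mathbb E_t\hat u_t(r)$. Line 3 and Lemma A.1 give

$$
\sum_rw_t(r)u_t(r)\le11\eta.
$$

By (2), the conditional variance of $\hat u_t(r)$ is at most $\mathbb E^{\pi_t}(G_r-\hat V_{t,r})^2/q_t\le2$. Hence $\mathbb E_t\hat u_t(r)^2\le3$. Since $q_t\ge\eta$, both $\eta|\hat u_t|$ and $\eta|\hat u_t-u_t|$ are at most $1+\eta$.

Let $W_t=\sum_r\exp(\eta\sum_{t'\le t}\hat u_{t'}(r))$. Using $e^x\le1+x+x^2$ for $x\le3/2$, we get

$$
\mathbb E_tW_t\le e^{14\eta^2}W_{t-1},\qquad
\mathbb E_te^{\eta(u_t(r)-\hat u_t(r))}\le e^{2\eta^2}.
$$

Apply Markov's inequality to both processes, with a union bound over $r$ for the second. With probability at least $1-\delta/3$, for all $r\in\mathcal R$,

$$
\eta\sum_{t\le T}u_t(r)\le2\log(6|\mathcal R|/\delta)+16\eta^2T\le18\eta^2T.
$$

The output therefore has gap at most $19\eta\le\epsilon$.

**Cost of reward learning.** By (2), $q_t\le2\sigma^2+3\eta$. Since $\mathbb E_te^{C_t-2q_t}\le1$, with probability at least $1-\delta/6$,

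$$
\sum_tC_t\le2T(2\sigma^2+3\eta)+\log(6/\delta)=O(K_{\mathcal R}).
$$

The failure probabilities sum to $\delta$. There are $T+O(\log(1/\epsilon))$ planning calls, each with one reward, so the running time is polynomial. ∎

## B Proof of the Lower Bounds

### B.1 Details of the Hard Instances

We use the following form of the PCP theorem (Feige, 1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a $\gamma$ fraction of the clauses.

Call an assignment *good* if it violates less than a $\gamma$ fraction. A formula with $n$ variables has $5n/3$ clauses, and each clause shares variables with at most 12 others. Greedy coloring splits the clauses into 13 groups, possibly empty, each consisting of variable-disjoint clauses.

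To *declare $\mathbf y$ under a group*, the agent chooses the bits of $\mathbf y\in\{0,1\}^n$ in a fixed order in which each clause of the group has its variables consecutive. If the first two bits do not satisfy that clause, the environment sets the third so that it does. Thus $\mathbf y$ satisfies every clause of the group.

**Common structure.** For large $n$, set

$$
\epsilon=n^{-\lceil3/\alpha\rceil},\quad\kappa=\gamma/256,\quad c=\kappa^2/256,\quad\zeta=4\epsilon/\kappa,\quad M=8B.
$$

An instance is specified by satisfiable formulas $\varphi_1,\dots,\varphi_M$ on $n$ variables, with a fixed satisfying assignment for each. An episode begins by drawing a uniform *context* in $[M]$, which selects the formula.

Coins are indexed by $j=(i,b,l)\in[n]\times\{0,1\}\times[L]$ and are shared across contexts. Under $P_0$, every coin shows heads with probability $p$. The model $P_j$ raises this probability to $p+\zeta$ for coin $j$ alone. Let $\mathcal P=\{P_0\}\cup\{P_j\}_j$.

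**Instance (a).** Take $L=n$ and $p=1/2$.

1. For $i=1,\dots,n$, the agent chooses $x_i$, and the coins $(i,x_i,l)$ for $l\in[L]$ are tossed in turn. Let $\xi_j$ be $+1$ for heads, $-1$ for tails, and $0$ if coin $j$ is not tossed.
2. A uniform group is drawn and the agent declares $\mathbf y$ under it. After each $y_i$, it chooses signs $z_j\in\{\pm1\}$ for $j=(i,y_i,l)$, $l\in[L]$. All other $z_j$ are $0$.

For $j=(i,b,l)$, the reward $r_j^\pm$ pays $(1\pm\xi_j)/4$ just after the $l$-th toss for variable $i$. It pays $(1\pm z_j)/4$ just after the $l$-th sign for that variable. Put $Y_j=(\xi_j+z_j)/2$.

The expert takes $\mathbf x=\mathbf y$ equal to the satisfying assignment and chooses $z_j=-\xi_j$.

**Instance (b).** Take $L=1$ and $p=1/(2n)$.

1. For $i=1,\dots,n$, the agent chooses $x_i$. If no head has appeared so far, coin $(i,x_i,1)$ is tossed. On heads, the state stores $(i,x_i)$.
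2. If a pair $(i,b)$ is stored, the agent chooses $\mathbf y$ freely, except that $y_i$ is set to $b$. Otherwise a uniform group is drawn and the agent declares $\mathbf y$ under it.

The reward $r_i^+$ pays $x_i/2$ in the first phase and $(1-y_i)/2$ in the second. The reward $r_i^-$ pays $(1-x_i)/2$ and $y_i/2$. Put $Y_{(i,b,1)}=x_i-y_i$. Spot-checking an earlier commitment in this way is reminiscent of the reduction of Chen et al. (2013).

The expert takes $\mathbf x=\mathbf y$ equal to the satisfying assignment. Its action is a function of the current state.

**Properties.** The state holds the context, a step counter, the group or stored pair, and $O(1)$ bits about the current variable and clause. Both MDPs are therefore time-homogeneous, have two actions, and have tables computable from the formulas in time $\operatorname{poly}(n)$.

We have $|\mathcal R|=4n^2$ in (a) and $|\mathcal R|=2n$ in (b), so $|\mathcal R|\ge n\ge\epsilon^{-\alpha/4}$. The quantities $H,|\mathcal P|,|\mathcal R|$ are $O(n^2)$, hence at most $n^3\le\epsilon^{-\alpha}$ for large $n$.

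The returns are $(1\pm Y_j)/2\in[0,1]$. The expert has $Y_j=0$ on every trajectory under every model. Consequently $\sigma_E=0$, and the gap when the true model is $P$ equals

$$
\operatorname{Gap}_P(\pi)=\tfrac12\max_j|\mathbb E_P^\pi Y_j|.\tag{4}
$$

### B.2 Lower Bound on Sensitivity

Write $\mathbb E_j^\pi$ for $\mathbb E_{P_j}^\pi$. Let $U$ be the event that a group is drawn. It is certain in (a), and has $P_0$-probability $(1-p)^n\ge1/2$ in (b). Define the *exposure* of literal $(i,b)$ by

$$
e_{i,b}(\pi)=\mathbb P_0^\pi(U,\ x_i=b,\ y_i\ne b).
$$

**Lemma B.1.** For every policy $\pi$ and every $j=(i,b,l)$,

$$
|\mathbb E_j^\pi Y_j-\mathbb E_0^\pi Y_j|\ge\zeta\,e_{i,b}(\pi).\tag{5}
$$

Moreover,

$$
\frac1{2n}\sum_{i,b}e_{i,b}(\pi)\ge\frac\gamma{16}\Big(\frac12-\mathbb P_0^\pi(\mathbf x\text{ is good})\Big).\tag{6}
$$

*Proof.* Coin $j$ is tossed at most once per episode.

In (a), the likelihood ratio of $P_j$ to $P_0$ is $1+2\zeta\xi_j$. The difference in (5) is therefore $\zeta\,\mathbb E_0^\pi[\xi_j^2+\xi_jz_j]$. The integrand is nonnegative, and it equals $1$ when $x_i=b$ and $y_i\ne b$.

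In (b), the likelihood ratio is $1+\zeta/p$ on heads, $1-\zeta/(1-p)$ on tails, and $1$ if the coin is not tossed. Heads forces $Y_j=0$, so the difference is

$$
-\frac\zeta{1-p}\,\mathbb E_0^\pi\big[(b-y_i)\mathbf 1\{\text{coin }j\text{ shows tails}\}\big].
$$

The nonzero values of $b-y_i$ all have the same sign. The event $U\cap\{x_i=b\}$ implies that coin $j$ shows tails. This proves (5).

For (6), note that $\sum_{i,b}e_{i,b}=\mathbb E_0^\pi[\mathbf 1_U\|\mathbf x-\mathbf y\|_1]$. Each clause of the drawn group that $\mathbf x$ violates contains a variable on which $\mathbf x$ and $\mathbf y$ differ. These clauses are variable-disjoint. Given the first phase and $U$, the group is uniform. Hence

$$
\sum_{i,b}e_{i,b}\ge\frac1{13}\cdot\frac{5\gamma n}3\,\mathbb P_0^\pi(U,\ \mathbf x\text{ is not good}).
$$

Divide by $2n$, and use $5/78\ge1/16$ and $\mathbb P_0^\pi(U)\ge1/2$. ∎

### B.3 A Sample-Efficient Imitator Finds Good Assignments

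**Lemma B.2.** Let $n$ be large. Suppose a learner uses at most $B$ episodes in total and, under each model in $\mathcal P$, has gap at most $\epsilon$ with probability at least $1-\kappa$. When it is run under $P_0$, its output $\hat\pi$ satisfies

$$
\mathbb E\big[\mathbb P_0^{\hat\pi}(\mathbf x\text{ is good})\big]\ge1/4.
$$

*Proof.* Let $Q_j$ be the law under $P_j$ of the learner's random bits, demonstrations and interactions. The expert is the same policy under all models. So $\Lambda_j=dQ_j/dQ_0$ is a product with one factor for each toss of coin $j$.

Under $Q_0$, each factor has conditional mean $1$ and conditional second moment $1+\chi$, where $\chi=\zeta^2/(p(1-p))$. Different coins contribute factors at different times. Hence

$$
\mathbb E_{Q_0}\Lambda_j\Lambda_{j'}=1\quad(j\ne j'),\qquad\mathbb E_{Q_0}\Lambda_j^2\le(1+\chi)^B.
$$

For the mixture $\bar Q_{i,b}=\frac1L\sum_lQ_{(i,b,l)}$, it follows that

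$$
\chi^2(\bar Q_{i,b}\,\|\,Q_0)\le\frac{e^{B\chi}-1}L.
$$

In (a), $B\chi\le\frac14\log(4n^2)$, so the right side is at most $\sqrt{2n}/n$. In (b), $B\chi\le64n\epsilon^\alpha/\kappa^2\le64/(\kappa n)^2$. In both cases, $\operatorname{TV}(\bar Q_{i,b},Q_0)\le\kappa$ for large $n$.

Fix $(i,b)$ and let

$$
F=\{\operatorname{Gap}_{P_0}(\hat\pi)\le\epsilon,\ e_{i,b}(\hat\pi)>\kappa\}.
$$

On $F$, (4) and (5) give $|\mathbb E_j^{\hat\pi}Y_j|>\zeta\kappa-2\epsilon=2\epsilon$ for every $j=(i,b,l)$. So the learner fails on $F$ under each such $P_j$. Therefore $\bar Q_{i,b}(F)\le\kappa$, and $Q_0(F)\le2\kappa$.

The learner also fails under $P_0$ with probability at most $\kappa$. Thus $Q_0(e_{i,b}>\kappa)\le3\kappa$, and $\mathbb E_{Q_0}e_{i,b}\le4\kappa=\gamma/64$. Averaging over $(i,b)$ and applying (6) proves the lemma. ∎

### B.4 Proof of Theorem 5.5

Suppose that, for all large $n$, an efficient learner meets the stated accuracy and budget with probability at least $1-\kappa$ on every instance of the chosen type. Stopping it at $B$ episodes preserves this guarantee. We deduce that $\mathsf{NP}\subseteq\mathsf{P/poly}$.

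Generating demonstrations requires satisfying assignments. We supply them as advice, using a covering argument in the style of Ko (1983) and Fortnow and Santhanam (2011).

Let $\mathcal X$ be any nonempty set of satisfiable formulas of the above form on $n$ variables. Draw $\varphi_1,\dots,\varphi_M$ independently and uniformly from $\mathcal X$. Run the learner under $P_0$, and then run its output for one test episode. Draw all randomness in advance, including the test context $I$ and the contexts $I_1,\dots,I_B$ of the potential demonstrations.

By Lemma B.2, the test episode produces a good assignment for $\varphi_I$ with probability at least $1/4$. Also $\Pr(I\in\{I_1,\dots,I_B\})\le B/M=1/8$. So with probability at least $1/8$, the assignment is good and no demonstration visits context $I$.

Condition on $I$, on the formulas $\varphi_m$ with $m\ne I$, and on all other randomness. The formula $\varphi_I$ remains uniform on $\mathcal X$. By averaging, some choice of the conditioned values has $I\notin\{I_1,\dots,I_B\}$ and yields a good assignment for at least an eighth of the formulas $\varphi_I\in\mathcal X$.

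Hard-wire these values and the satisfying assignments of the other $M-1$ formulas. Given $\varphi_I$, a circuit can now build the tables and simulate the whole experiment. It needs no satisfying assignment for $\varphi_I$, because interactions need none and no demonstration visits $I$. Its size is bounded by a polynomial in $n$ that does not depend on $\mathcal X$.

Start with $\mathcal X$ equal to the set of all satisfiable formulas of this form, of which there are at most $(2n)^{5n}$. Construct the circuit, remove the formulas on which it succeeds, and repeat. After $O(n\log n)$ rounds, none remain.

Finally, accept a formula exactly when one of these circuits outputs a good assignment for it. This polynomial-size test accepts every satisfiable formula. It rejects every formula for which all assignments violate at least a $\gamma$ fraction of the clauses. Feige's theorem now gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. The learner therefore fails for infinitely many $n$, and hence for arbitrarily small $\epsilon$. ∎
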